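# Phase margins and sharp nonlinear stability thresholds for adaptive networks of phase oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local phase conditions certify that a steady state of an adaptive network is linearly stable on every graph. We determine how large a perturbation they protect against. We consider undirected networks of linear phase-oscillator nodes, coupled diffusively through one scalar by nonlinear adaptive edges. The components come from a compact family of stable, minimum-phase, biproper types that satisfy the phase conditions with margin $\theta>0$. A network survives a kick to its phases if it stays within a fixed tolerance and returns to the steady state. We prove that the largest kick per node that all networks of at most $N$ nodes survive is $N^{-\kappa+o(1)}$, with $\kappa=(1-\sin\theta)/2$. The exponent is positive whenever two edge types have non-proportional transfer functions.

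We compute $\kappa$ for the adaptive Kuramoto model with locked phase differences at most $\Delta<\pi/4$ and adaptation rates in a compact range. There it is the exponent of the worst-case basin of attraction itself: for every $\alpha>0$, a kick of size $N^{-\kappa+\alpha}$ permanently destroys synchrony on suitable unweighted graphs.

**Linear stability says that small enough disturbances die out. In a large network, "small enough" may depend on the number of nodes. For classical Kuramoto oscillators with phase differences bounded away from $\pi/2$, it does not. This paper shows that adaptive links change the answer. A network can gather tiny disturbances from many nodes and focus them on a few, although every component passes a local stability test. For the class studied here, the worst-case tolerance falls as a power of the network size, and the exact power can be read from the Bode plots of single nodes and edges.**

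## I. Introduction

In an adaptive network, the links have dynamics of their own and form a feedback loop with the nodes [2,3]. Master stability functions describe homogeneous states of such systems [4]. Kastendiek, Niehues, Delabays, Gross and Hellmann [1] treated heterogeneous states with the small phase and mixed gain-phase theorems [5,6]. Their phase conditions involve only individual nodes and edges, and imply linear stability for all graphs and coupling strengths. The approach also applies to power grids [7] and to directed and matrix-weighted edges [8]. Bačić *et al.* certify stable locking under state-dependent couplings [9].

These results do not say how the tolerance to finite perturbations scales with network size. That question belongs to the study of basins of attraction [10–13] and of survivability [14]. It resembles the threshold problem for shear flows, where linear stability coexists with a shrinking basin [15]. Linear amplification of disturbances has been studied in chains of coupled systems [16].

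We answer the question for scalar diffusive coupling, under the hypotheses of Sec. III. If $\theta$ is the angle by which each edge can be rotated before the phase conditions fail, the threshold exponent is

$$\kappa=\frac{1-\sin\theta}{2}.\tag{1}$$

Theorem 3 gives a neighborhood of attraction in $\ell^p$, for $2<p<1/\kappa$, whose radius is independent of the graph and the coupling strengths. Theorem 4 shows that (1) is sharp for every admissible family of components. Theorem 7 turns this into permanent loss of synchrony in the adaptive Kuramoto model.

The angle $\arcsin(1-2/p)$ is known from the $L^p$ theory of Markov semigroups [17] and of elliptic operators with complex coefficients [18–20]. We borrow the convexity of power functions from Carbonaro and Dragičević [19], and the use of sums of powers from Nazarov and Treil [21]. It is also classical that exponential volume growth makes spectra depend on $p$ [22]. The new difficulties are that the edges have different memories, so no spectral decomposition exists, and that the nonlinearity mixes all frequencies.

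Section II sketches the mechanism, and Sec. III fixes the setting. Section IV contains the general theorems, and Sec. V treats Kuramoto-type systems. The estimates for the extremal networks are in the Appendix. Throughout, $C$ and $c_0$ denote positive constants that may change between lines and do not depend on the network size. We write $a\simeq b$ for $c_0b\le a\le Cb$.

## II. Phase margin and nonlinear stability: High-level sketch

Consider a network arranged in layers, with about $e^r$ nodes in the layer at position $r$. Let the nodes have admittance $Y(s)$ and the edges have transfer function $G(s)$. In the continuum limit, a wave $e^{st-\zeta r}$ satisfies

$$Y+G\,\lambda(\zeta)=0,\qquad \lambda(\zeta)=\zeta(1-\zeta).\tag{2}$$

If $\Re\zeta=\nu$, the wave grows by a factor $N^\nu$ on its way to the narrow end. For $0<\nu<1/2$, the argument of $\lambda(\nu+ib)$ fills the interval $\pm\arcsin(1-2\nu)$ as $b$ varies. The geometry thus rotates the edge phase, and the rotation exceeds $\theta$ exactly when $\nu<\kappa$.

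Now give each layer the shape of a ring, and let two edge types wind around it differently. A wave with angular wave number $\beta$ then satisfies

$$Y+K_1G_1\lambda(\zeta)+K_2G_2\lambda(\zeta-i\beta)=0.\tag{3}$$

The two types can be rotated in opposite directions. So even first-order nodes can amplify, provided the edges differ. Conversely, the Hessian of $|x|^p$ rotates vectors by at most $\arcsin(1-2/p)$. This will show that no network amplifies more.

## III. Control theory

### A. Adaptive networks as feedback systems

Take a connected graph with $N$ nodes, signed incidence matrix $\boldsymbol B$, and a diagonal matrix $\boldsymbol K$ of coupling strengths $K_l>0$. All variables are deviations from a steady state. Node $n$ has a real phase $x_n$ and an internal state $\boldsymbol z_n$. Edge $l$ has an internal state $\boldsymbol a_l$ and carries a flow $f_l$:

$$\dot x_n=\boldsymbol C_n\boldsymbol z_n+D_nu_n,\qquad \dot{\boldsymbol z}_n=\boldsymbol J_n\boldsymbol z_n+\boldsymbol b_nu_n,\qquad \boldsymbol u=-\boldsymbol B\boldsymbol K\boldsymbol f,\tag{4}$$

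$$\dot{\boldsymbol a}_l=F_l(\boldsymbol a_l,\xi_l),\qquad f_l=\Phi_l(\boldsymbol a_l,\xi_l),\qquad \boldsymbol\xi=\boldsymbol B^\top\boldsymbol x.\tag{5}$$

The maps $F_l,\Phi_l$ are smooth and vanish at the origin. Internal states may be absent.

Node and edge types are chosen freely from a fixed *compact family*. By this we mean finitely many sets of types, each with a fixed state dimension and depending continuously, with all derivatives, on a parameter in a compact set. The strengths $K_l$ are unrestricted.

### B. Transfer functions and phase margin

Let $H_n(s)$ be the transfer function from $u_n$ to $\dot x_n$, and put $Y_n=s/H_n$. Let $G_l(s)$ be the linearized transfer function from $\xi_l$ to $f_l$.

**(H1)** The matrices $\boldsymbol J_n$ and $\partial_{\boldsymbol a}F_l(0,0)$ are Hurwitz. The functions $H_n,G_l$ are positive at $s=0$ and have no zeros in the closed right half-plane, including $s=\infty$.

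Their phases $\phi(\cdot)$ are then continuous on that half-plane and vanish on $[0,\infty]$. With maxima taken over the family at $s=i\omega$, define

$$\theta=\inf_{\omega>0}\min\Big\{\pi-\max_{n,l}|\phi(Y_n)-\phi(G_l)|,\ \ \tfrac12\big(\pi-\max_{l,l'}|\phi(G_l)-\phi(G_{l'})|\big)\Big\}.\tag{6}$$

The first entry is the classical phase margin of a node-edge loop. The second measures the heterogeneity of the edges. Clearly $\theta\le\pi/2$.

**(H2)** We have $\theta>0$, and $\max_{n,n'}|\phi(H_n)-\phi(H_{n'})|<\pi$ for all $\omega$.

This is a strict form of the phase conditions of Ref. [1], with node operators $H_n$ and edge operators $G_l/s$. We assume (H1) and (H2) from now on, so $0\le\kappa<1/2$.

### C. Feedback stability

**Lemma 1.** *Let $0<\theta'<\theta$. For each $s\ne0$ with $\Re s\ge0$ there is a complex number $\mu$ with $|\mu|=1$ such that, for all types,*

$$\Re(\mu Y_n)\ge c_0|s|,\qquad \Re(\mu G_l)\ge\sin\theta'\,|G_l|.\tag{7}$$

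*The linearization of every network is Hurwitz apart from a simple zero eigenvalue, which corresponds to a common phase shift.*

*Proof.* Phase differences are bounded harmonic functions, so their bounds on the imaginary axis hold in the half-plane. By (H2) and compactness, the points $\phi(Y_n)$ and the intervals $[\phi(G_l)-\theta',\phi(G_l)+\theta']$ lie in an interval of length $\pi-c_0$. Rotate its midpoint to zero and use $|Y_n|\simeq|s|$. This gives (7).

Hence $\operatorname{diag}(Y_n)+\boldsymbol B\operatorname{diag}(K_lG_l)\boldsymbol B^\top$ is invertible for these $s$. Its determinant has a simple zero at $s=0$, because the graph is connected and $\sum_nY_n'(0)>0$. The characteristic polynomial is this determinant times $\prod_nH_n$ times the internal Hurwitz polynomials. ∎

## IV. Nonlinear stability of adaptive networks

### A. Phases and power functions

Fix $p>2$ and $0<\theta_1<\pi/2$ with $\sigma:=1-2/p<\sin\theta_1$. Call a pair $(\xi,f)$ in a real Hilbert space *aligned* if $\|f-g\xi\|\le g\cos\theta_1\|\xi\|$ for some $g$ in a fixed compact subset of $(0,\infty)$. On a direct sum of a fixed number of Hilbert spaces, define

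$$\mathcal F(X)=\frac1p\sum_j\|X^j\|^p+\frac\eta p\|X\|^p.\tag{8}$$

**Lemma 2.** *(a) If $(\xi,f)$ is aligned, the Hessian of $\|\cdot\|^p/p$ at $X$, evaluated on $(\xi,f)$, is at least $c_0\|X\|^{p-2}\|\xi\|^2$.*

*(b) For small $\eta>0$, if every pair $(\xi^j,f^j)$ is aligned, then $D^2\mathcal F(X)[\xi,f]\ge c_0\eta\|X\|^{p-2}\|\xi\|^2$.*

*Proof.* Alignment gives $\|f\|\simeq\|\xi\|$ and $\langle\xi,f\rangle\ge\sin\theta_1\|\xi\|\|f\|$. The Hessian in (a) is $\frac p2\|X\|^{p-2}(I+\sigma\mathcal R)$, where $\mathcal R$ is the orthogonal reflection in the line through $X$. This proves (a).

For (b), normalize $\|X\|=1$. The last term of (8) contributes $\eta\langle\xi,f\rangle+\eta(p-2)\langle X,\xi\rangle\langle X,f\rangle$. With (a) and Cauchy–Schwarz,

$$D^2\mathcal F(X)[\xi,f]\ge\sum_j\big(c_0\|X^j\|^{p-2}+\eta c_0-\eta C\|X^j\|^2\big)\|\xi^j\|^2 .$$

If $C\|X^j\|^2\le c_0/2$, the bracket is at least $\eta c_0/2$. Otherwise the first term dominates the third for small $\eta$. ∎

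Part (b) allows an edge to have a different gain in each frequency band. It also controls all bands with one weight, which lets us absorb the nonlinearity.

### B. A neighborhood of attraction independent of the network

Measure an initial state by

$$\mathcal I=\|\boldsymbol x(0)\|_p+\Big(\sum_n|\boldsymbol z_n(0)|^p\Big)^{1/p}+\Big(\sum_lK_l|\boldsymbol a_l(0)|^2\Big)^{1/2}+\max_l|\boldsymbol a_l(0)|.\tag{9}$$

**Theorem 3 (Nonlinear small phase theorem).** *Assume (H1) and (H2), and let $2<p<1/\kappa$, with $1/0=\infty$. There are $\rho,C>0$, depending only on $p$ and the family, with the following property. On every connected graph and for all $K_l>0$, every solution of (4)–(5) with $\mathcal I\le\rho$ satisfies $\sup_t\|\boldsymbol x(t)\|_p\le C\mathcal I$ and converges to the steady state, up to a common phase shift.*

*Proof.* The hypothesis means $\sigma<\sin\theta$. Choose $\theta_1<\theta'<\theta$ with $\sigma<\sin\theta_1$. We first fix frequency bands, then $\eta$ from Lemma 2, and then small $\varepsilon_1,\varepsilon_2$ and a large $\ell$. Constants in Steps 2–5 do not depend on the last three parameters.

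*Step 1: frequency bands.* There is a smooth even partition of unity $\Psi_0+\dots+\Psi_J=1$ on the frequency axis, with multipliers $\mu_j$, that has the following properties. Only $\Psi_0$ is nonzero near $0$, and only $\Psi_J$ is nonzero near $\infty$. Near the support of $\Psi_j$,

$$|\mu_jG_l-g_{lj}|\le g_{lj}\cos\theta',\qquad g_{lj}\simeq1.\tag{10}$$

With $y_n^0=1/H_n(0)$ and $y_n^\infty=1/H_n(\infty)$, we also have on the respective bands

$$\begin{aligned}
&\mu_0Y_n=y_n^0s-s^2Z_n,&&Z_n(0)\ge1,\quad |Z_n-Z_n(0)|\le Z_n(0)\cos\theta',\quad |sZ_n|\le y_n^0/(4p),\\
&\Re(\mu_jY_n)\ge c_0,&&0<j<J,\\
&\mu_JY_n=y_n^\infty s+\tilde Y_n,&&\tilde Y_n\text{ proper},\quad \Re\tilde Y_n\ge1.
\end{aligned}\tag{11}$$

To construct them, take $\mu_0=1-\Lambda s$ and $\mu_J=1+\Lambda/s$. For large $\Lambda$ we have $Z_n(0)\ge1$ and $\tilde Y_n(\infty)\ge2$, so (10)–(11) hold near $0$ and $\infty$. Near any other frequency, take the constant of Lemma 1 for an angle in $(\theta',\theta)$, and its conjugate at negative frequencies. There (10) holds with $g_{lj}=|G_l|/\cos\arg(\mu G_l)$, evaluated at the center of the band. Compactness gives a finite cover.

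*Step 2: time windows.* Put $\chi_\tau(t)=(1+(t-\tau)^2/\ell^2)^{-1}$, and let $\|v\|_\tau=\|\chi_\tau v\|_{L^2(\mathbb R)}$, with inner product $\langle\cdot,\cdot\rangle_\tau$.

Every filter $m$ used below has a smooth symbol that is proper and rational for large $|\omega|$. Its kernel is therefore $m(\infty)\delta_0+k$, where $\delta_0$ is the Dirac mass and $|k(t)|\le C(1+|t|)^{-4}$, uniformly over the family. Since $|\chi_\tau(t)/\chi_\tau(t')-1|\le(|t-t'|+|t-t'|^2)/\ell$,

$$\|\chi_\tau mv-m(\chi_\tau v)\|_{L^2}\le\frac C\ell\|v\|_\tau,\qquad \chi_\tau(t)|(k*v)(t)|\le C\|v\|_\tau,\qquad \|k\|_\tau\le C\chi_\tau(0).\tag{12}$$

By Plancherel, bounds on $|m|$ and $\Re m$ thus pass to the norm $\|\cdot\|_\tau$ and its quadratic form, with error $C/\ell$. For a signal in one band, the bound is only needed near that band. Indeed, we can interpolate the symbol to an admissible real constant outside it.

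*Step 3: the remainder.* Suppose $|\boldsymbol a_l(0)|\le\varepsilon_1$ and $|\xi_l|\le\varepsilon_1$ on $[0,T]$, for all $l$. Extend all signals by zero to $t<0$, and write $f_l=G_l\xi_l+q_l$. Variation of constants and Gronwall's inequality give

$$|\boldsymbol a_l(t)|\le Ce^{-c_0t}|\boldsymbol a_l(0)|+C\int_0^te^{-c_0(t-t')}|\xi_l(t')|\,dt'\le C\varepsilon_1 .$$

The nonlinear terms are quadratic, so

$$|q_l(t)|\le C\varepsilon_1|\xi_l(t)|+C\varepsilon_1\int_0^te^{-c_0(t-t')}|\xi_l(t')|\,dt'+Ce^{-c_0t}|\boldsymbol a_l(0)|.\tag{13}$$

Set $q_l=0$ for $t>T$, and continue the solution with the resulting linear equations. It stays bounded by Lemma 1, and (13) holds for all $t\ge0$.

Define $x^j=\Psi_jx$, $\xi^j=\Psi_j\xi$, $u^j=\mu_j\Psi_ju$ and $f^j=\mu_j\Psi_jf$. Add a scalar channel $x^*=\varepsilon_2x^J(\tau)$, and likewise $\xi^*,u^*,f^*$. Collect the channels into vectors $X_n,\Xi_l,U_n,\mathsf F_l$, using the norm $\|\cdot\|_\tau$ in the channels $0,\dots,J$. From $\boldsymbol u=-\boldsymbol B\boldsymbol K\boldsymbol f$,

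$$\sum_nD\mathcal F(X_n)[U_n]+\sum_{l=(n,m)}K_l\big(D\mathcal F(X_n)-D\mathcal F(X_m)\big)[\mathsf F_l]=0.\tag{14}$$

*Step 4: edges.* By (10) and (12), each pair $(\xi_l^j,\mu_jG_l\xi_l^j)$ is aligned for large $\ell$. So is $(\xi_l^*,G_l(\infty)\xi_l^*)$.

Each $x^j$ or $\xi^j$ with $j<J$ is reproduced by a filter vanishing at infinity, so (12) bounds its point values. In particular $\varepsilon_2|\xi_l(\tau)|\le C\|\Xi_l\|$. By (12) and (13), $\mathsf F_l$ differs from the vector of aligned flows by at most

$$C(\varepsilon_1+\varepsilon_2)\|\Xi_l\|+C\chi_\tau(0)|\boldsymbol a_l(0)|.$$

Integrate Lemma 2(b) along the segment from $X_m$ to $X_n$. The average of $\|X\|^{p-2}$ over this segment is comparable to $(\|X_n\|+\|X_m\|)^{p-2}\ge\|\Xi_l\|^{p-2}$. For small $\varepsilon_1,\varepsilon_2$, Young's inequality gives

$$\big(D\mathcal F(X_n)-D\mathcal F(X_m)\big)[\mathsf F_l]\ge c_0\|\Xi_l\|^p-C\chi_\tau(0)^2|\boldsymbol a_l(0)|^2\max_{n'}\|X_{n'}\|^{p-2}.\tag{15}$$

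*Step 5: nodes.* Fix a node and drop its index. Put $\iota=|x(0)|+|\boldsymbol z(0)|$, $e_j=\|x^j\|^2$, $R=\|X\|$ and $S=R^2-e_0$. Then

$$D\mathcal F(X)[U]=\sum_jw_j\langle x^j,u^j\rangle,\qquad w_j=e_j^{p/2-1}+\eta R^{p-2}\in[\eta R^{p-2},2R^{p-2}].$$

Primes denote $d/d\tau$. Note that $|e_j'|\le2e_j/\ell$ for $j\le J$.

As distributions, $u=Yx-H^{-1}\big(x(0)\delta_0+\boldsymbol Ce^{\boldsymbol Jt}\boldsymbol z(0)1_{t>0}\big)$. Hence

$$u^j=\mu_jYx^j+b^j\quad(j<J),\qquad u^J=y^\infty\dot x^J+\tilde Yx^J+b^J.$$

Here $\dot x^J$ is the ordinary derivative on $t\ne0$, and $|b^j(t)|\le C\iota(1+|t|)^{-4}$.

Let $\mathcal E$ denote any term bounded by $C\chi_\tau(0)\iota(R+\iota)$. The pairings with $b^j$ are such terms. Also,

$$\langle x^J,\dot x^J\rangle_\tau=\tfrac12e_J'-\tfrac12\chi_\tau(0)^2\big(x^J(0^+)^2-x^J(0^-)^2\big)=\tfrac12e_J'+\mathcal E,$$

because $x^J$ jumps by $x(0)$ and $\chi_\tau(0)|x^J(0^-)|\le CR$. So (11) and (12) give

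$$\langle x^j,u^j\rangle_\tau\ge c_0e_j-\mathcal E\quad(1\le j\le J),\qquad x^*u^*\ge\tfrac12y^\infty e_*'+e_*-C\varepsilon_2\sqrt{e_*e_J}-\mathcal E.$$

For small $\varepsilon_2$, all channels except $0$ together contribute at least

$$c_0R^{p-2}S+\tfrac12y^\infty w_*e_*'-R^{p-2}\mathcal E.\tag{16}$$

Let $V_*$ be $\mathcal F(X)$ minus its value with $x^*$ replaced by zero. We use the elementary bound $0\le R^{p-2}-(R^2-e)^{p/2-1}\le CR^{p-4}e$ for $0\le e\le R^2$. It gives $|V_*'-\frac12w_*e_*'|\le CR^{p-2}S/\ell$. Likewise, $V_1=(e_1+\dots+e_J)^{p/2}$ satisfies $|V_1'|\le CR^{p-2}S/\ell$.

For the lowest band, write $v=x^0$ and $\Pi=\langle v,\mu_0Yv\rangle_\tau$. Since $\Re(\mu_0Y)\ge0$ on the band, $\Pi\ge-Ce_0/\ell$. The same elementary bound yields

$$w_0\Pi\ge(1+\eta)e_0^{p/2-1}\Pi-CR^{p-2}S/\ell.$$

Define $V_0=y^0e_0^{p/2}/p-e_0^{p/2-1}\langle v,Z\dot v\rangle_\tau$. By the bound on $|sZ|$ in (11), $V_0\simeq e_0^{p/2}$. Differentiating in $\tau$ and integrating by parts in $t$ gives

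$$e_0^{p/2-1}\Pi=V_0'+e_0^{p/2-1}\langle\dot v,Z\dot v\rangle_\tau+(p-2)e_0^{p/2-2}\langle v,\dot v\rangle_\tau\langle v,Z\dot v\rangle_\tau.$$

The last two terms form the Hessian of Lemma 2(a) on the aligned pair $(\dot v,Z\dot v)$. Their sum is nonnegative.

For large $\ell$, the first term of (16) absorbs all errors of order $1/\ell$. Thus $V=(1+\eta)V_0+V_1+y^\infty V_*$ satisfies

$$V\simeq R^p,\qquad D\mathcal F(X)[U]\ge V'-R^{p-2}\mathcal E\qquad(\tau\ne0).\tag{17}$$

*Step 6: conclusion.* Let $\mathcal V$ be the sum of $V$ over the nodes. Equations (14), (15), (17) and Young's inequality give

$$\mathcal V'+c_0\sum_lK_l\|\Xi_l\|^p\le C\chi_\tau(0)\,(\mathcal V+\mathcal I^p)\qquad(\tau\ne0).\tag{18}$$

We have $\mathcal V(-\infty)=0$. At $\tau=0$ only the scalar channel jumps, so $\mathcal V(0^+)\le C(\mathcal V(0^-)+\mathcal I^p)$. Since $\chi_\tau(0)$ is integrable in $\tau$, Gronwall's inequality yields

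$$\sup_{t\le T}\|\boldsymbol x(t)\|_p^p+\sum_lK_l\int_0^T|\xi_l|^p\,dt\le C\mathcal I^p,$$

with $C$ independent of $T$. For small $\rho$, this improves the assumed bound to $|\xi_l|\le\varepsilon_1/2$. By continuity, the estimate holds for all $T$.

On a fixed network, $\xi_l$ is Lipschitz and $p$-integrable, so it tends to zero. The internal states then tend to zero too. By Lemma 1, the line of equilibria is normally attracting, and the solution converges to a point on it. ∎

### C. The sharp threshold

A *phase kick* is an initial state with all internal deviations equal to zero. Fix a tolerance $\varrho>0$. The network *survives* the kick if $\max_{n,m}|x_n-x_m|\le\varrho$ for all $t\ge0$ and the solution converges to the steady state, up to a phase shift.

Let $\delta_\varrho(N)$ be the supremum of those $\delta$ for which every connected network of at most $N$ nodes survives every kick with $\|\boldsymbol x(0)\|_\infty\le\delta$.

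**Theorem 4 (Threshold exponent).** *Under (H1) and (H2), for every $\varrho>0$,*

$$\delta_\varrho(N)=N^{-\kappa+o(1)}.\tag{19}$$

*The same holds if only simple graphs with all $K_l=1$ are allowed.*

*Remark.* The lower bound is Theorem 3, since $\|\boldsymbol x\|_p\le N^{1/p}\|\boldsymbol x\|_\infty$. If $\kappa=0$, the upper bound is trivial. For $\kappa>0$ we now construct the networks of Sec. II, which we call *horns*.

*a. Choice of types.* Fix $0<\gamma<\kappa/10$ and $0<\varepsilon<\gamma/10$ with $\kappa+\varepsilon<1/2$. Put $\nu_\pm=\kappa\pm\varepsilon$. We claim that there are a node type, two edge types, numbers $K_1,K_2>0$, real $b_1\ne b_2$, and $s_*$ with $\Re s_*>0$, such that

$$Y(s_*)+K_1G_1(s_*)\lambda(\nu_-+ib_1)+K_2G_2(s_*)\lambda(\nu_-+ib_2)=0.\tag{20}$$

Let $\theta_-=\arcsin(1-2\nu_-)>\theta$. Since

$$\lambda(\nu+ib)=\nu(1-\nu)+b^2+ib(1-2\nu),$$

the argument of $\lambda(\nu_-+ib)$ takes every value in $[-\theta_-,\theta_-]$. At some frequency, one entry of (6) is below $\theta_-$.

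- If it is the first entry, $-Y$ is within an angle smaller than $\theta_-$ of some $G$. Take $G_1=G_2=G$, and rotate the two copies to slightly different sides of $-Y$.
- If it is the second entry, two edge values can be made opposite by distinct rotations in $(-\theta_-,\theta_-)$. One degree of freedom remains, so we can arrange that their common line avoids $Y$. Tilt both slightly toward the side containing $-Y$.

In both cases, $-Y$ lies in the open cone spanned by two linearly independent rotated edge values. This persists when $s$ moves slightly into the right half-plane, which proves (20). Put $\beta=b_1-b_2$.

*b. The graph.* For a large integer $M$, set $h=2\pi/(|\beta|M)$ and $r_j=jh$. Choose $j_L$ so that $L=j_Lh$ satisfies $h\simeq e^{-10\gamma L}$. The nodes form classes $(j,k)$ of size $N_j$, for $0\le j\le j_L$ and $k\in\mathbb Z_M$.

For $i=1,2$ and $j<j_L$, join class $(j,k)$ to class $(j+1,k+i-1)$ by a simple biregular graph with $E_{ij}$ edges of type $i$. Orient these edges so that $\xi$ is the phase at level $j+1$ minus that at level $j$. We require

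$$N_j=h^{-4}e^{r_j}(1+O(h)),\qquad E_{ij}=K_ih^{-6}e^{r_j}(1+O(h)).\tag{21}$$

To achieve this, round $h^{-4}e^{r_j}$ to $\lceil\log_2(1/h)\rceil$ significant binary digits. Then $\operatorname{lcm}(N_j,N_{j+1})\le CN_j/h$, and we can take $E_{ij}$ to be a multiple of it. As $E_{ij}\le N_jN_{j+1}$, the biregular graphs exist.

The horn has at most $Ce^{(1+60\gamma)L}$ nodes, and its degrees are $O(h^{-2})$. Solutions that start constant on classes stay so. Every connected component meets every class. We use the kick

$$x_{jk}(0)=\delta\,\varphi(r_j-L)\cos(\beta hk),\qquad \delta=e^{-(\kappa-\gamma)L},\tag{22}$$

where $0\le\varphi\le1$ is smooth and supported in $(-1,0)$.

**Proposition 5.** *For a suitable fixed $\varphi$, the following hold as $M\to\infty$, with errors uniform in time and position.*

1. *All $\xi_l$ and $\boldsymbol a_l$ are $o(1)$.*
2. *$x_{0k}(t)=\Re\big(W(t)e^{i\beta hk}\big)+o(1)$, for a function $W$ vanishing on $t\le0$.*
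3. *On the real line, $W$ differs by $o(1)$ from an entire function bounded by $Ce^{(\gamma+2\varepsilon)L+C|\Im t|}$.*
4. *$|W(t_0)-W(t_0-1)|\ge c_0e^{(\gamma-2\varepsilon)L}$ for some $t_0\in[0,L^2]$.*

The proof is in the Appendix.

*Proof of Theorem 4.* By statements 2 and 4, the maximal phase difference within level $0$ tends to infinity. This also holds on any connected component. Given $N$, choose the largest $M$ for which the size bound $Ce^{(1+60\gamma)L}$ is at most $N$. Then $\delta\le CN^{-(\kappa-\gamma)/(1+60\gamma)}$, and $\gamma$ is arbitrarily small. ∎

**Corollary 6.** *We have $\kappa=0$ if and only if all $G_l$ are positive multiples of one function $G$, and $\Re(H_nG/s)\ge0$ on the imaginary axis for all $n$.*

*Proof.* By (6), $\theta=\pi/2$ means that all edge phases agree and $|\phi(Y_n)-\phi(G_l)|\le\pi/2$. If the phases agree, then $\log(G_l/G_{l'})$ is real on the boundary of the half-plane, and hence constant. ∎

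## V. Thresholds of Kuramoto-type adaptive systems

### A. The classical Kuramoto model

Suppose all locked phase differences are at most $\Delta<\pi/2$. Then $H_n=1$, the $G_l$ are positive constants, and $\kappa=0$. This agrees with the maximum principle for cohesive states [23], which protects kicks smaller than $(\pi/2-\Delta)/2$ on every graph.

### B. The Kuramoto model with inertia

Take static edges and inertial nodes with a feedthrough term, as in Ref. [7]:

$$H_n(s)=\frac{1+d\,m_ns}{1+m_ns},\qquad 0<d<1,$$

with $m_n$ in a compact subset of $(0,\infty)$. The largest phase lag has cosine $2\sqrt d/(1+d)$, and this equals $\sin\theta$. Theorem 4 applies with

$$\kappa=\frac{(1-\sqrt d)^2}{2(1+d)}.$$

The exponent tends to $1/2$ as $d\to0$. The case $d=0$ itself violates (H1).

### C. An adaptive Kuramoto model

We consider the model of Refs. [1,24] on a graph. In terms of the actual phases $X_n$, it reads

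$$\dot X_n=\psi_n-\sum_{m\sim n}A_{nm}\sin(X_n-X_m),\qquad \dot A_{nm}=\cos(X_n-X_m)-c_{nm}A_{nm}.\tag{23}$$

Work in the frame of a locked state with phase differences $|\Delta_l|\le\Delta<\pi/4$, modulo $2\pi$. Then $H_n=1$ and

$$G_l(s)=\frac{\cos^2\Delta_l}{c_l}\;\frac{s+c_l(1-\tan^2\Delta_l)}{s+c_l}.$$

The edge phases lie in $[0,\phi_\Delta]$, with $\phi_\Delta$ given below. The extremes are attained by $\Delta_l=0$ and by $|\Delta_l|=\Delta$. The first entry of (6) is at least $\pi/2$, so $\theta=(\pi-\phi_\Delta)/2$ and

$$\kappa(\Delta)=\sin^2\frac{\phi_\Delta}{4},\qquad \phi_\Delta=\arcsin\frac{\tan^2\Delta}{2-\tan^2\Delta}.\tag{24}$$

**Theorem 7 (Basin exponent).** *Fix $0<\Delta<\pi/4$, $0<c_-\le c_+$ and $\alpha>0$. Let $\kappa=\kappa(\Delta)$.*

*(i) There is $\rho>0$ such that, on every connected graph with $N$ nodes and $c_l\in[c_-,c_+]$, each locked state with $|\Delta_l|\le\Delta$ attracts all phase kicks of size at most $\rho N^{-\kappa-\alpha}$ per node.*

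*(ii) For every $c>0$ and all large $N$, there are a connected simple graph with at most $N$ nodes and degrees at most $N^\alpha$, natural frequencies, and a locked state with $c_l\equiv c$ and $|\Delta_l|\le\Delta$, with the following property. After some phase kick of size at most $N^{-\kappa+\alpha}$ per node, one oscillator eventually runs faster than all others, by at least $1$, forever.*

*Proof.* Part (i) follows from Theorem 3. For (ii), we attach a hub to the narrow end of a horn.

*Step 1: the locked state.* By continuity of (24), we may decrease $\Delta$ slightly and assume $q\Delta\in2\pi\mathbb Z$ for an integer $q\ge1$. Use the two edge types $\Delta_1=0$ and $\Delta_2=\Delta$. For this family, only the second case in the proof of (20) occurs, so both types appear. Their labels can be interchanged in (20).

Take $M=qP^2$ with $P\to\infty$, and give class $(j,k)$ the locked phase $k\Delta$. Let $\mathcal K$ consist of the $P$ multiples of $qP$ in $\mathbb Z_M$. Join one new node, the hub, to all nodes in the classes $(0,k)$ with $k\in\mathcal K$. These classes have locked phase $0$ modulo $2\pi$. Give the hub the locked phase $\Delta$, and choose all $\psi_n$ to balance the flows.

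The graph is connected, and its maximal degree is $PN_0\le e^{46\gamma L}$. Apply the kick (22). As in Theorem 4, its size and the degrees are as claimed when $\gamma$ is small.

All weights satisfy $|A_l|\le1/c$ for all time. Hence every node except the hub has speed $O(h^{-2})$. Let $A_k$ be the weight of the hub edges to class $(0,k)$, and put

$$f^\circ=\frac{\sin2\Delta}{2c},\qquad Z=\frac1P\sum_{k\in\mathcal K}A_ke^{-ix_{0k}}.$$

The hub phase obeys

$$\dot X_{\rm h}=PN_0\,v,\qquad v=f^\circ-\Im(e^{iX_{\rm h}}Z).\tag{25}$$

*Step 2: the hub barely affects the horn.* The horn dynamics is a gradient flow. In deviation variables, each edge has a potential in $(\xi,a)$ whose Hessian at the origin is

$$\begin{pmatrix}\cos^2\Delta_l/c&\sin\Delta_l\\ \sin\Delta_l&c\end{pmatrix}.$$

Its determinant is $\cos2\Delta_l>0$, so the potentials are uniformly convex in a fixed ball.

Let $e$ and $e^a$ be the differences of phases and weights from the solution of Proposition 5. Put $\mathcal D=h^4\big(\sum N_je_{jk}^2+\sum E_{ij}(e^a_{ijk})^2\big)$. The hub adds a force of size at most $2/c$ to each of its neighbors. While both solutions stay in the convex region,

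$$\dot{\mathcal D}\le-c_0M^2\|\nabla e\|_{1/2}^2+C\sum_{k\in\mathcal K}|e_{0k}|,$$

in the notation of the Appendix. The mean $\bar e$ over all horn nodes satisfies $|\bar e|\le CPh^2e^{-L}t$. By Lemma 8, the last sum is at most $C\sqrt{PM}\,\|\nabla e\|_{1/2}+P|\bar e|$. Therefore $\dot{\mathcal D}\le C(h^{1/2}+ht)$.

It follows that $\mathcal D=o(1)$ on $[0,2L^2]$. Since $\mathcal D$ controls each component, the solution stays in the convex region. Statement 2 of Proposition 5 thus remains valid on this interval.

*Step 3: the hub unlocks.* Choose $T$ with $e^{-cT}/c\le f^\circ/8$. Solve the weight equation over $[t-T,t]$ and insert the result into $Z(t)$.

The angles $\beta hk$, $k\in\mathcal K$, are equally spaced. So the average of $\exp\big(i\Re(we^{i\beta hk})\big)$ over $\mathcal K$ is $J_0(|w|)+O(|w|/P)$, where $J_0$ is the Bessel function. Since $|W|\le Ce^{2\gamma L}$ and $P\simeq e^{5\gamma L}$, we obtain, for $T\le t\le2L^2$,

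$$|Z(t)|\le\frac{f^\circ}8+\frac12\sum_\pm\int_{t-T}^t\big|J_0(|W(t')\pm W(t)|)\big|\,dt'+o(1).\tag{26}$$

We use Cartan's estimate [25]. For each $\eta\in(0,1)$ there is $\Lambda(\eta)$ such that, if $g$ is analytic on $|z|\le2eR$ and $g(0)\ne0$, then

$$\log|g(z)/g(0)|\ge-\Lambda(\eta)\log\max_{|z'|\le2eR}|g(z')/g(0)|$$

for $|z|\le R$, outside discs whose radii sum to at most $\eta R$.

Fix $t\in[t_0+T,t_0+2T]$ and a sign. Let $g$ be the entire function of Proposition 5 plus $\pm W(t)$. Center it at $t_0$ or $t_0-1$, so that $|g(0)|\ge c_0e^{(\gamma-2\varepsilon)L}$. Take $R=2T+1$ and $2\eta R\le f^\circ/8$. Outside a set of $t'$ of measure $f^\circ/8$,

$$\log|g|\ge(\gamma-2\varepsilon-4\Lambda\varepsilon)L-C .$$

The constant $\Lambda$ depends only on $\Delta$ and $c$. We may therefore choose $\varepsilon$, before building the horn, so small that this bound tends to infinity. As $|J_0|\le1$ and $J_0(\infty)=0$, (26) gives $|Z|\le f^\circ/2$ throughout $[t_0+T,t_0+2T]$.

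*Step 4: it never locks again.* Put $\mathcal S=P^{-1}\sum_kA_k^2$, so that $|Z|\le\sqrt{\mathcal S}$. From (23) and (25),

$$\dot{\mathcal S}=2\Re(e^{iX_{\rm h}}Z)-2c\mathcal S,\qquad \dot v=-PN_0\,v\,\Re(e^{iX_{\rm h}}Z)-\Im(e^{iX_{\rm h}}\dot Z).$$

At all times $|\dot Z|\le Ch^{-2}$, whereas $N_0\simeq h^{-4}$. Whenever $|Z|\le f^\circ/2$, we have $v\simeq1$. The function $\tilde{\mathcal S}=\mathcal S+2\log v/(PN_0)$ then satisfies

$$\tilde{\mathcal S}=\mathcal S+o(1),\qquad \frac{d\tilde{\mathcal S}}{dt}=-2c\tilde{\mathcal S}+o(1),$$

uniformly in time. By Step 3 and the choice of $T$, we get $\mathcal S\le(f^\circ/8)^2+o(1)$ at time $t_0+2T$.

From then on, the same equation keeps $|Z|\le\sqrt{\mathcal S}\le f^\circ/4$ as long as $|Z|\le f^\circ/2$. By continuity this holds forever. Hence $\dot X_{\rm h}\ge PN_0f^\circ/2$, which far exceeds the speed $O(h^{-2})$ of every other node. ∎

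## VI. Discussion

For the class (H1)–(H2), the phase data that certify linear stability also fix the worst-case nonlinear threshold, through (1). The phase conditions provide a neighborhood of attraction in $\ell^p$ that is independent of the network. They do not provide one in the maximum norm when $\kappa>0$, and by Corollary 6 any difference in the shape of the edge responses makes $\kappa$ positive.

The adaptive Kuramoto model isolates the role of memory. Replacing each weight by its equilibrium value gives a static model with coupling $\sin(2\Delta_l)/(2c_l)$. That model has the same locked states, and for $\Delta<\pi/4$ it obeys a maximum principle. The shrinking basin is therefore caused by the dynamics of the weights. The effect is weak at light load, with $\kappa(\pi/6)\approx0.0025$. The exponent rises to $\sin^2(\pi/8)\approx0.146$ as $\Delta\to\pi/4$.

The results are asymptotic and concern the worst graph and the worst kick. The extremal graphs have degrees that grow as an arbitrarily small power of $N$. At a fixed degree and fixed coupling strength, gain information should also enter, and we do not determine that exponent. The endpoint $p=1/\kappa$, matrix-valued coupling and directed edges remain open as well.

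## Appendix: Horn estimates

All functions here are constant on classes. Define

$$\nabla_iv_{jk}=\frac{v_{j+1,k+i-1}-v_{jk}}h,\qquad (\operatorname{div}Q)_{jk}=\frac h{N_j}\sum_i\big(E_{ij}Q_{ijk}-E_{i,j-1}Q_{i,j-1,k-i+1}\big),$$

omitting absent edges. Then $u=\operatorname{div}(f/h)$. Let $\langle\cdot\rangle$ denote the average over $k$, and put

$$\|v\|_\nu^2=\sum_jhe^{2\nu r_j}\langle|v_{jk}|^2\rangle .$$

For edge functions, we also sum over $i$. We say that $v$ has *mean zero* if $\sum N_jv_{jk}=0$. Every divergence has mean zero.

**Lemma 8.** *If $v$ has mean zero, then $\langle|v_{jk}|^2\rangle\le Ce^{-r_j}\|\nabla v\|_{1/2}^2$ for every $j$.*

*Proof.* Cauchy–Schwarz along edges of type 1 gives this bound for $v_{jk}-v_{j_Lk}$. For $0\le d<M$, join $(j_L,k)$ to $(j_L,k+d)$ by $d$ steps down along type 1 and $d$ steps up along type 2. Since $Mh\simeq1$, averaging over $k$ gives

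$$\langle|v_{j_L,k+d}-v_{j_Lk}|^2\rangle\le Ce^{-L}\|\nabla v\|_{1/2}^2.$$

So the claim holds for $v-\langle v_{j_Lk}\rangle$. Averaging it with the weights $N_j$ gives $|\langle v_{j_Lk}\rangle|\le Ce^{-L/2}\|\nabla v\|_{1/2}$. ∎

**Lemma 9.** *Let $s=i\omega\ne0$, let $b$ have mean zero, and let $Yv=\operatorname{div}(G\nabla v+Q)+b$. For $\nu=\nu_+$ and large $M$,*

$$\|\nabla v\|_\nu^2+(1+|\omega|)\|v\|_\nu^2\le CL^C\Big(\|Q\|_\nu^2+\frac{\|b\|_\nu^2}{1+|\omega|}\Big).\tag{A1}$$

*There is a constant $\Omega$ such that (A1) also holds for $\nu=0$ when $|\omega|\ge\Omega$.*

*Proof.* The solution $v$ has mean zero. Put $\sigma=1-2\nu$ and $\mathcal N^2=\|v\|_\nu^2+\|\nabla v\|_\nu^2$. Take $\mu$ from Lemma 1, with $\sin\theta'>1-2\nu_+$, and let $z_i=\mu K_iG_i$. Multiply the equation by $\mu h^5N_je^{-\sigma r_j}\bar v_{jk}/M$ and sum by parts. By (21),

$$c_0|\omega|\|v\|_\nu^2+\sum_{i,j}he^{2\nu r_j}\Big\langle\Re\big[z_i(|\nabla_iv|^2-\sigma\bar v\,\nabla_iv)\big]\Big\rangle\le Ch\mathcal N^2+C\|Q\|_\nu\mathcal N+C\|b\|_\nu\|v\|_\nu.\tag{A2}$$

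For $\nu=0$ and large $|\omega|$, the first term absorbs the cross term, and (A1) follows. For $\nu=1/2$ there is no cross term. Lemma 8 gives $\|v\|_{1/2}^2\le CL\|\nabla v\|_{1/2}^2$, and (A1) follows for this weight too.

For $\nu=\nu_+$, add to both sides

$$\sum_{i,j}he^{2\nu r_j}\,\Re z_i\,\big\langle\nu|v|^2+\Re(\bar v\,\nabla_iv)\big\rangle .$$

Up to $O(h\mathcal N^2)$, this telescopes to differences of $e^{2\nu r_j}\langle|v_{jk}|^2\rangle$. It is therefore at most $Ce^{2\nu L}\langle|v_{j_Lk}|^2\rangle+Ch\mathcal N^2$. On the left we now have the form

$$\Re z_i\,|\nabla_iv|^2+\Re\big[(\Re z_i-\sigma z_i)\,\bar v\,\nabla_iv\big]+\nu\,\Re z_i\,|v|^2 .$$

It is positive definite when $|\Re z_i-\sigma z_i|^2<4\nu(\Re z_i)^2$. This is equivalent to $\sigma|z_i|<\Re z_i$, which holds uniformly by (7). So the left side is at least $c_0(\mathcal N^2+|\omega|\|v\|_\nu^2)$.

Finally, Lemma 8 bounds the boundary term by $Ce^{-\sigma L}\|\nabla v\|_{1/2}^2$. Apply (A1) with $\nu=1/2$, and use $e^{-\sigma L}\|\cdot\|_{1/2}^2\le\|\cdot\|_\nu^2$. ∎

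### Proof of Proposition 5

*Step 1: the linear solution.* For functions of $t\ge0$ and $k\in\mathbb Z_M$, define

$$\|g\|_{\mathcal A}^2=\big\langle\|g_k\|_{H^1}^2+M^2\|g_{k+1}-g_k\|_{H^1}^2\big\rangle .$$

This is the tensor product of two one-dimensional Sobolev norms. Uniformly in $M$, it controls the supremum norm and is an algebra norm up to a constant.

Put $\|g\|_{\mathcal X}^2=\sum_jhe^{2\nu_+r_j}\|g_j\|_{\mathcal A}^2$, and for node functions put $\|v\|_{\mathcal Y}=\|v\|_{\mathcal X}+\|\nabla v\|_{\mathcal X}$. The trace inequality in $j$ and the definition of the norm give

$$\|v_0\|_{\mathcal A}\le C\|v\|_{\mathcal Y},\qquad \|\nabla v_j\|_{\mathcal A}\le h^{-1/2}\|v\|_{\mathcal Y}.\tag{A3}$$

The equation of Lemma 9 commutes with shifts in $k$. Plancherel's theorem gives two bounds for its causal solutions.

- **(a)** If $b=0$ and $Q$ vanishes at $t=0$, then $\|v\|_{\mathcal Y}\le CL^C\|Q\|_{\mathcal X}$.
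- **(b)** Suppose $Q=0$, and both $b$ and $M(b_{k+1}-b_k)$ have $\nu_+$-norm at most $B/(1+|\omega|)$. Then $\|v\|_{\mathcal Y}\le CL^CB$.

For (b), combine (A1) with $\|\nabla v\|_\nu\le Ch^{-1}\|v\|_\nu$. The frequency integral is then bounded by $CL^CB^2$ times

$$\int\min\{(1+|\omega|)^{-1},\,h^{-2}(1+|\omega|)^{-2}\}\,d\omega\le CL.$$

Let $x^{\rm lin}$ solve the linearized system with the kick (22). Then $x^{\rm lin}-e^{-t}x(0)$ solves the equation of Lemma 9 with $Q=0$ and

$$b=\frac{x(0)/H+\operatorname{div}(G\nabla x(0))}{s+1}.$$

By (21) and the smoothness of $\varphi$, the numerator is $O(\delta)$. It is supported where $r_j\ge L-1$ and consists of the angular modes $e^{\pm i\beta hk}$. So (b) gives

$$\|x^{\rm lin}\|_{\mathcal Y}\le CL^C\delta e^{\nu_+L}\le e^{2\gamma L}.$$

Write $x^{\rm lin}_{0k}=\Re(We^{i\beta hk})$, where $W$ is the level-$0$ amplitude produced by the complex kick with $e^{i\beta hk}$ in place of the cosine. Lemma 9 and the trace inequality give

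$$|\hat W(i\omega)|\le e^{(\gamma+2\varepsilon)L}\quad\text{for all }\omega,\qquad |\hat W(i\omega)|\le CL^C\delta|\omega|^{-3/2}\quad\text{for }|\omega|\ge\Omega.$$

Splitting the inverse Fourier transform at $|\omega|=\Omega$ proves statement 3.

*Step 2: the nonlinear solution.* By the product and chain rules, a smooth map vanishing to second order has Lipschitz constant $O(R)$ on a small ball of radius $R$ in $\mathcal A$. Stable linear filters are bounded on $\mathcal A$. Solving (5) by contraction therefore gives $f=G\xi+q(\xi)$, with $q(0)=0$ and

$$\|q(\xi)-q(\xi')\|_{\mathcal A}\le C(\|\xi\|_{\mathcal A}+\|\xi'\|_{\mathcal A})\|\xi-\xi'\|_{\mathcal A}$$

for small arguments.

Seek $x=x^{\rm lin}+v$ with $v|_{t=0}=0$ and $\|v\|_{\mathcal Y}\le1$. Then $v$ must solve the equation of Lemma 9 with $b=0$ and $Q=q(h\nabla x)/h$. By (A3), $\|Q\|_{\mathcal X}\le Ch^{1/2}e^{4\gamma L}$, and $v\mapsto Q$ has Lipschitz constant at most $Ch^{1/2}e^{2\gamma L}$.

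The initial value $Q|_{t=0}$ does not depend on $v$. It and its angular difference quotient are $O(h\delta^2)$. Treat the divergence of $e^{-t}Q|_{t=0}$ by (b), with $B=C\delta^2e^{\nu_+L}$, and treat the rest of $Q$ by (a).

Since $h^{1/2}\simeq e^{-5\gamma L}$, the resulting map is a contraction of the unit ball. Its fixed point satisfies

$$\|v\|_{\mathcal Y}\le CL^C\big(e^{-\gamma L}+e^{-(\kappa-3\gamma)L}\big)=o(1).$$

With (A3), this proves statements 1 and 2.

*Step 3: amplification.* At $s=s_*$, write the transform of the complex linear solution as $\delta U_je^{i\beta hk}$. Put $g_i=K_iG_i(s_*)$. By (7), $g_1+g_2\ne0$. Define the flux

$$\Gamma_j=h^5e^{-r_j}\big[E_{1j}G_1(U_{j+1}-U_j)+E_{2j}G_2(e^{i\beta h}U_{j+1}-U_j)\big],\qquad \Gamma_{j_L}=0.$$

By (21) and the node equations, $\boldsymbol v_j=(U_j,\Gamma_j)$ satisfies

$$\boldsymbol v_{j+1}=\boldsymbol v_j+h\big(\boldsymbol A\boldsymbol v_j-\varphi_{j+1}\boldsymbol e_2/H(s_*)\big)+O(h^2)(|\boldsymbol v_j|+\varphi_{j+1}),\qquad \Gamma_0=O(h)U_0.\tag{A4}$$

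Here $\varphi_j=\varphi(r_j-L)$, $\boldsymbol e_2=(0,1)$, and $\boldsymbol A$ is the matrix of the system

$$\Gamma=g_1U'+g_2(U'+i\beta U),\qquad \Gamma'=-\Gamma-i\beta g_2(U'+i\beta U)+YU.$$

The eigenvalues of $\boldsymbol A$ are $-\zeta$, where $\zeta$ solves (3). By (20), one root has real part $\nu_-$.

The other root has real part above $1/2$. To see this, note that $\lambda>0$ on $\Re\zeta=1/2$. By (7), no root lies on that line for any real $\beta$. At $\beta=0$ the roots sum to $1$, so by continuity there is always one on each side.

In a norm adapted to $\boldsymbol A$, each step of (A4) without forcing thus contracts by $e^{-(\nu_--\varepsilon)h}$. At the last level $j_1$ with $r_{j_1}\le L-1$,

$$|\boldsymbol v_{j_1}|\le Ce^{-(\kappa-2\varepsilon)L}|U_0|.$$

On the remaining interval, (A4) is a convergent Euler scheme, so

$$0=\Gamma_{j_L}=O(|\boldsymbol v_{j_1}|)-\frac1{H(s_*)}\int_{-1}^0(e^{-\boldsymbol Ar})_{22}\,\varphi(r)\,dr+o(1).$$

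Choose $\varphi\ne0$ supported so close to $0$ that the integral is nonzero. Then $|\boldsymbol v_{j_1}|\ge c_0$, and

$$|\hat W(s_*)|=\delta|U_0|\ge c_0e^{(\gamma-2\varepsilon)L}.$$

The Laplace transform of $W(t)-W(t-1)$ is $(1-e^{-s})\hat W(s)$, and $\Re s_*>0$. By statement 3, times beyond $L^2$ contribute only $o(1)$ to it at $s_*$. This proves statement 4. ∎
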